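# Non-Lipschitz Mathematical Programs with Complementarity Constraints: Support Identification and Convergence to B-Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Chen proposed an approximation method for mathematical programs with complementarity constraints (MPCC) whose objective contains a term $\|Dx\|_p^p$, $0<p<1$. They proved that its accumulation points are C-stationary under a linear independence qualification, and strongly stationary under additional second-order and strict complementarity conditions. We improve these results in two ways. First, for the unchanged method, we replace linear independence by a quasi-normality condition that always holds for affine constraints, and we show that the support of $Dx$ is identified in finitely many steps. Under a further condition, which is also necessary for affine constraints, the accumulation points are B-stationary. For sparse linear complementarity problems this gives strong stationarity with no assumption on the data. Second, for objectives bounded below, we give a first-order method that revisits earlier smoothing parameters and enumerates nearly active branches. For every $p$, its feasible accumulation points are B-stationary under an error bound involving the constraints and $D$. For sufficiently smooth constraints, an error bound for the constraints alone and an Abadie-type condition of finite order $1/p$ also suffice. Under these last assumptions the original method can converge to a point that is not even weakly stationary.

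**Keywords:** complementarity constraints, non-Lipschitz optimization, B-stationarity, support identification, error bound

**MSC2020 Classification:** 49M20, 90C26, 90C33

## 1 Introduction

Sparse solutions of equilibrium models can be sought by solving

$$\min\ F(x):=f(x)+\|Dx\|_p^p\quad\text{s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)=0,\tag{1.1}$$

where $p\in(0,1)$, $D\in\mathbb R^{r\times n}$, and $f:\mathbb R^n\to\mathbb R$, $G,H:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The basic example is the sparse linear complementarity problem (LCP)

$$\min\ \|x\|_p^p\quad\text{s.t.}\quad x\ge0,\ Mx+q\ge0,\ x^T(Mx+q)=0.\tag{1.2}$$

Guo and Chen [9] combine a Lipschitz approximation of $F$ with Scholtes' relaxation [18]. Their Theorems 4.1–4.3 assume the MPCC linear independence (LI) qualification: the active constraint gradients and the rows of $D$ that annihilate the accumulation point are linearly independent. The point is then Clarke (C-) stationary. It is Mordukhovich (M-) stationary if the iterates also satisfy a second-order condition, and strongly (S-) stationary if upper level strict complementarity holds as well. For (1.2), the qualification fails at every point with a zero component, because the same unit vector occurs twice.

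Later work has weakened this hypothesis. Guo and Li [10] use the Kanzow–Schwartz relaxation and obtain M-stationarity under weaker qualifications. The augmented Lagrangian method of De Marchi, Jia, Kanzow and Mehlitz [7] gives M-stationarity under an asymptotic regularity condition that involves the non-Lipschitz term; see also [5, 11]. However, M-stationarity does not exclude descent directions, and for (1.2) it is no stronger than weak stationarity. Bouligand (B-) stationarity does exclude them. For smooth objectives and nonlinear constraints, it is reached by Nurkanović and Leyffer [15] under MPCC-MFCQ and by Birgin and Martínez [4] under MPCC-LICQ.

Our contributions are the following.

- For the unchanged method of [9], Theorem 3.1 proves finite support identification and C-stationarity under a quasi-normality qualification. It gives B-stationarity if a cross-complementarity condition also holds. For affine constraints the qualification is automatic, and the condition is necessary if the conclusion is to hold for every $f$. For (1.2), all accumulation points are S-stationary, for all $M$, $q$ and $p$.

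- For $F$ bounded below, we propose a method that uses first derivatives only. Theorem 4.1 shows that its feasible accumulation points are B-stationary in each of two cases. The first is a joint error bound for the constraints and $D$. The second is an error bound for the constraints alone, with $G,H\in C^{\lceil1/p\rceil}$ and a tangency qualification of order $1/p$. For every $p$, the second case includes points where asymptotic regularity and the Abadie qualification fail.

- The full method enumerates branches, so its cost can be exponential in $m$. A reduced version avoids enumeration. Its feasible accumulation points are S-stationary under the MPCC-LI qualification, without second-order or strict complementarity assumptions (Theorem 4.2).

Several ingredients are borrowed. The penalty argument behind quasi-normality is taken from [3]; see [13] for MPCC and [11] for non-Lipschitz programs. Support identification through large derivatives is the idea of the lower bound theory in [6]. The sign analysis of Scholtes' multipliers follows [9, 12, 18]. Restoring a trial point before testing it comes from [14] and, for branch changes, from [4]. The use of two complementary branches is due to [2], and the separate treatment of implicit equalities follows [1]. The observation that Taylor remainders of order higher than $1/p$ are negligible under a $p$th power, and the resulting role of $p=1/2$, go back to [19].

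Section 2 introduces the stationarity conditions and qualifications. Section 3 analyzes the approximation problems of [9]. Section 4 presents the new method and proves its convergence. Section 5 treats the two models considered in [9]. We report no numerical experiments.

### 1.1 Notation and terminology

The norm is Euclidean, $\nabla$ denotes the transposed Jacobian, $\mathcal N$ is the limiting normal cone, $\Pi_K$ is the projection onto $K$, and $\operatorname{sign}0=[-1,1]$. The $i$th row of $D$ is $D_i^T$, and $D_I$ consists of the rows indexed by $I$. We put $\Phi:=(G,H)$ and $\mathcal C^m:=\{(a,b)\ge0:a^Tb=0\}$, so that the feasible set is $\mathcal F=\Phi^{-1}(\mathcal C^m)$. The set $\mathcal C^m$ is the union of the branches

$$K_J:=\{(a,b):a_i=0\le b_i\ (i\in J),\ \ a_i\ge0=b_i\ (i\notin J)\},\qquad J\subseteq\{1,\dots,m\}.$$

For the point $x^*\in\mathcal F$ under discussion, let

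$$\mathcal I_0:=\{i:D_i^Tx^*=0\},\quad \mathcal I_G:=\{i:G_i(x^*)=0\},\quad \mathcal I_H:=\{i:H_i(x^*)=0\},$$

and let $\mathcal I_{00}:=\mathcal I_G\cap\mathcal I_H$, $\mathcal I_{0+}:=\mathcal I_G\setminus\mathcal I_H$, $\mathcal I_{+0}:=\mathcal I_H\setminus\mathcal I_G$. The branches containing $\Phi(x^*)$ are indexed by $\mathcal J^*:=\{J:\mathcal I_{0+}\subseteq J\subseteq\mathcal I_G\}$.

We need the following standard fact.

**Lemma 1.1** *Let $S=\{y:g(y)\le0\}$ with $g$ continuously differentiable, and let $v\in\mathcal N_S(x)$. There are $y^l\to x$ and $\omega^l\ge0$ such that $\nabla g(y^l)\omega^l\to v$, and $\omega_j^l=0$ unless $g_j(y^l)>0$.*

**Proof.** Limiting normals are limits of proximal normals [17, Exercise 6.18], so we may assume that $v$ is proximal. For some $a>0$, the point $x$ is then the unique minimizer of $-v^Ty+a\|y-x\|^2$ on $S$. Add $\frac l2\|\max\{g(y),0\}\|^2$ to this function and let $y^l$ be an unconstrained minimizer. Then $y^l\to x$, and Fermat's rule gives the claim with $\omega^l=l\max\{g(y^l),0\}$. ∎

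## 2 Stationarity conditions and qualifications

Fix $x^*\in\mathcal F$ and define

$$\tilde f(x):=f(x)+\sum_{i\notin\mathcal I_0}|D_i^Tx|^p,\qquad \phi(x):=\big(D_{\mathcal I_0}x,\,-G_{\mathcal I_G}(x),\,-H_{\mathcal I_H}(x)\big).$$

Both maps are continuously differentiable near $x^*$. We call $D_{\mathcal I_0}x=0$, $\Phi(x)\in\mathcal C^m$ the *restricted system*. Near $x^*$, its branch $J\in\mathcal J^*$ is

$$\begin{aligned}&D_{\mathcal I_0}x=0,\qquad G_i(x)=0\ \ (i\in J),\qquad H_i(x)=0\ \ (i\notin J),\\&H_i(x)\ge0\ \ (i\in\mathcal I_{00}\cap J),\qquad G_i(x)\ge0\ \ (i\in\mathcal I_{00}\setminus J).\end{aligned}\tag{2.1}$$

Let $\mathcal L_J$ be the cone obtained by linearizing (2.1) at $x^*$, and let $\mathcal L:=\bigcup_{J\in\mathcal J^*}\mathcal L_J$.

Multipliers of $\phi$ are written $\theta=(\lambda,\mu,\nu)$. We define three sets of multipliers by a condition imposed on every $i\in\mathcal I_{00}$:

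$$\Sigma_C:\ \mu_i\nu_i\ge0;\qquad \Sigma_M:\ \mu_i\nu_i=0\ \text{ or }\ \mu_i,\nu_i>0;\qquad \Sigma_S:\ \mu_i,\nu_i\ge0.$$

**Definition 2.1** The point $x^*$ is *weakly (W-) stationary* if $\nabla\tilde f(x^*)+\nabla\phi(x^*)\theta=0$ for some $\theta$. It is *C-, M- or S-stationary* if $\theta$ can be chosen in $\Sigma_C$, $\Sigma_M$ or $\Sigma_S$, respectively. It is *B-stationary* if $\nabla\tilde f(x^*)^Td\ge0$ for all $d\in\mathcal L$.

The first four notions are those of [9]. We have S $\Rightarrow$ B $\Rightarrow$ M $\Rightarrow$ C $\Rightarrow$ W. The second implication holds because every minimizer of a linear function subject to affine equality and complementarity constraints is M-stationary [8].

For $I\subseteq\{1,\dots,r\}$ and $K$ equal to $\mathcal C^m$ or a branch, put

$$R_{I,K}(x):=\operatorname{dist}(\Phi(x),K)+\|D_Ix\|.$$

Let $c_J$ be the vector of those functions in (2.1) whose derivative at $x^*$ vanishes on all of $\mathcal L_J$. It consists of the equalities and the implicit equalities of the branch.

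**Definition 2.2** (i) The *MPCC-LI qualification* holds at $x^*$ if $\nabla\phi(x^*)$ has full column rank.

(ii) Say that $\theta$ *agrees with* $y$ if $\theta_j\phi_j(y)>0$ whenever $\theta_j\ne0$. The *quasi-normality qualification* holds if no nonzero $\theta\in\Sigma_C$ with $\nabla\phi(x^*)\theta=0$ agrees with every term of a sequence converging to $x^*$.

(iii) The error bound $\mathrm{EB}(I,K)$ holds if $R_{I,K}(x^*)=0$ and there is $\kappa>0$ such that

$$\operatorname{dist}\big(x,\{y:R_{I,K}(y)=0\}\big)\le\kappa R_{I,K}(x)\quad\text{for all $x$ near }x^*.$$

We call $\mathrm{EB}(\emptyset,\mathcal C^m)$ the *constraint error bound* and $\mathrm{EB}(\mathcal I_0,\mathcal C^m)$ the *joint error bound*.

(iv) The *tangency qualification of order $1/p$* holds if, for every $J\in\mathcal J^*$ and $d\in\mathcal L_J$, there are $t_k\downarrow0$ and $d^k\to d$ with

$$c_J(x^*+t_kd^k)=o(t_k^{1/p}).\tag{2.2}$$

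**Proposition 2.1** *(i) Suppose that the MPCC-LI qualification holds or that $G,H$ are affine. Then the quasi-normality and tangency qualifications hold. So does $\mathrm{EB}(I,K)$ for $I\subseteq\mathcal I_0$ and for $K=\mathcal C^m$ or $K=K_J$, $J\in\mathcal J^*$.*

*(ii) The tangency qualification also holds in each of the following cases:*

- *every $\nabla c_J$ has constant rank near $x^*$;*
- *$\mathcal I_{00}=\emptyset$ and the restricted system satisfies the Abadie qualification, that is, its tangent cone is $\mathcal L$;*
- *$p>1/2$ and $G,H$ are $C^2$.*

**Proof.** In the first two cases of (ii), the left side of (2.2) can be made zero, by the constant rank theorem and by definition, respectively. In the third case, $c_J(x^*+td)=O(t^2)$.

In (i), every $\nabla c_J$ has constant rank. Quasi-normality is immediate under linear independence. For affine data it holds because $\nabla\phi(x^*)\theta=0$ gives $\theta^T\phi\equiv0$. The error bounds for branches follow from Robinson's stability theorem and Hoffman's lemma, respectively. They imply the bound for $\mathcal C^m$, since $R_{I,\mathcal C^m}=\min_{J\in\mathcal J^*}R_{I,K_J}$ near $x^*$. ∎

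The next lemma bounds multipliers without changing those that belong to nonvanishing functions.

**Lemma 2.1** *Let the quasi-normality qualification hold at $x^*$. There are $\kappa>0$ and an open neighborhood $U$ of $x^*$ with the following properties.*

*(i) If $\theta\in\Sigma_C$ agrees with $y\in U$, then $\|\theta\|\le\kappa\|\nabla\phi(y)\theta\|$.*

*(ii) Let $x\in U$ and $\theta\in\Sigma_C$ satisfy $\theta_j\phi_j(x)\ge0$ for all $j$. Then there is $\theta'$ such that $\theta'_j\in\mathbb R_+\theta_j$ for all $j$, $\theta_j'=\theta_j$ whenever $\phi_j(x)\ne0$, and*

$$\nabla\phi(x)\theta'=\nabla\phi(x)\theta,\qquad\|\theta'\|\le\kappa\|\nabla\phi(x)\theta\|.$$

**Proof.** If (i) failed, there would be $y^k\to x^*$ and unit vectors $\theta^k\in\Sigma_C$ agreeing with $y^k$ such that $\nabla\phi(y^k)\theta^k\to0$. An accumulation point of $\{\theta^k\}$ agrees with infinitely many $y^k$, which contradicts quasi-normality.

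For (ii), let $A:=\{j:\phi_j(x)=0\}$. The vector $v:=\sum_{j\in A}\theta_j\nabla\phi_j(x)$ is normal at $x$ to $\{y:\theta_j\phi_j(y)\le0,\ j\in A\}$. Apply Lemma 1.1 to this set. Put $\theta^l_j:=\omega_j^l\theta_j$ for $j\in A$ and $\theta_j^l:=\theta_j$ otherwise. For large $l$, the vector $\theta^l\in\Sigma_C$ agrees with $y^l$, and $\nabla\phi(y^l)\theta^l\to\nabla\phi(x)\theta$. By (i), $\{\theta^l\}$ is bounded, and any accumulation point serves as $\theta'$. ∎

The tangency qualification concerns function values along particular sequences. We now convert it into a derivative estimate at all nearly feasible points.

**Lemma 2.2** *Let $G,H$ be $C^s$ near $x^*$ with $s=\lceil1/p\rceil$, and let the tangency qualification of order $1/p$ hold. Let $J\in\mathcal J^*$, and let $d$ be in the relative interior of $\mathcal L_J$. Suppose that, along a sequence $\epsilon\downarrow0$, points $u_\epsilon$ satisfy $\|u_\epsilon-x^*\|=O(\epsilon^p)$ and violate (2.1) by $O(\epsilon)$. Then there are $d_\epsilon\to d$ with*

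$$D_{\mathcal I_0}d_\epsilon=0,\qquad\nabla c_J(u_\epsilon)^Td_\epsilon=o(\epsilon^{1-p}).$$

**Proof.** We may assume $\mathcal L_J\ne\{0\}$. Write $c=c_J$ and $V:=\ker\nabla c(x^*)^T$. Every inequality of (2.1) that is not in $c$ has a positive derivative along $d$. So if $w$ satisfies the linearized constraints that belong to $c$, then $d+tw\in\mathcal L_J$ for small $t>0$. It follows that the solution set of these linearized constraints is exactly $V$, and that $V=\operatorname{span}\mathcal L_J$.

Choose a subvector $a$ of $c$ whose gradients at $x^*$ form a basis of $V^\perp$ and include a basis of $\operatorname{span}\{D_i:i\in\mathcal I_0\}$ taken from the functions $D_i^Tx$. Let the columns of $Z$ be an orthonormal basis of $V$. The map

$$x\mapsto(\xi,\omega):=\big(a(x),Z^T(x-x^*)\big)$$

has a local $C^s$ inverse $\chi$, and $\partial_\omega\chi(0,0)=Z$. Put $\hat c:=c\circ\chi$ and $h(\omega):=\hat c(0,\omega)$.

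Take any $\bar d\in\mathcal L_J$ and sequences $t_k$, $d^k\to\bar d$ as in (2.2). Since $a(x^*+t_kd^k)=o(t_k^{1/p})$, we get $h(t_kZ^Td^k)=o(t_k^{1/p})$. Suppose that $h$ has a nonzero Taylor form at $0$ of degree at most $1/p$, and let $j$ be the lowest such degree. Dividing by $t_k^j$ shows that this form vanishes at $Z^T\bar d$. It therefore vanishes on $Z^T\mathcal L_J$, which has nonempty interior. This is a contradiction. Hence all derivatives of $h$ of order at most $\lfloor1/p\rfloor$ vanish at $0$, and Taylor's theorem gives

$$h(\omega)=o(\|\omega\|^{1/p}),\qquad h'(\omega)=o(\|\omega\|^{1/p-1}).\tag{2.3}$$

Let $(\xi,\omega)$ be the coordinates of $u_\epsilon$, so that $\omega=O(\epsilon^p)$. With $w:=\partial_\xi\chi(0,0)\xi$, we have $\nabla a(x^*)^Tw=\xi$ and

$$c(u_\epsilon)=h(\omega)+\nabla c(x^*)^Tw+o(\|\xi\|).$$

By (2.3), $w$ violates the linearized constraints belonging to $c$ by at most $O(\epsilon)+o(\|\xi\|)$. Hoffman's lemma gives the same bound for $\operatorname{dist}(w,V)$. As $\|\xi\|=O(\operatorname{dist}(w,V))$, we conclude that $\xi=O(\epsilon)$.

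Set $d_\epsilon:=\partial_\omega\chi(\xi,\omega)Z^Td$. Then $d_\epsilon\to d$ and $\nabla a(u_\epsilon)^Td_\epsilon=0$, which implies $D_{\mathcal I_0}d_\epsilon=0$. Finally, $s\ge2$ and (2.3) give

$$\nabla c(u_\epsilon)^Td_\epsilon=\partial_\omega\hat c(\xi,\omega)Z^Td=h'(\omega)Z^Td+O(\|\xi\|)=o(\epsilon^{1-p}).\qquad∎$$

## 3 Approximation problems

The approximation problem of [9] is

$$(P_{\epsilon,\sigma})\qquad\min\ F_\epsilon(x):=f(x)+\sum_{i=1}^r(|D_i^Tx|+\epsilon_i)^p\quad\text{s.t.}\quad x\in\mathcal F_\sigma,$$

where $\mathcal F_\sigma:=\{x:G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)\le\sigma\}$. For positive parameters $\sigma_k\downarrow0$, $\epsilon^k\downarrow0$ and errors $\zeta^k\to0$, Algorithm 4.1 of [9] produces points whose distance tends to zero from points $x^k\in\mathcal F_{\sigma_k}$ satisfying

$$\zeta^k\in\nabla f(x^k)+D^T\lambda^k+\mathcal N_{\mathcal F_{\sigma_k}}(x^k),\qquad\lambda_i^k\in p(|D_i^Tx^k|+\epsilon_i^k)^{p-1}\operatorname{sign}(D_i^Tx^k).\tag{3.1}$$

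It therefore suffices to study convergent sequences that satisfy (3.1). Their limits are feasible. Define

$$Q:=\{x:D_{\mathcal I_0}x=0,\ G_{\mathcal I_{0+}}(x)=0,\ H_{\mathcal I_{+0}}(x)=0,\ G_{\mathcal I_{00}}(x)\ge0,\ H_{\mathcal I_{00}}(x)\ge0\}.$$

**Definition 3.1** *Cross-complementarity* holds at $x^*$ if, for all $x\in Q$ near $x^*$, all $d\in\mathcal L$ and all $i\in\mathcal I_{00}$,

$$G_i(x)\,\nabla H_i(x^*)^Td=0,\qquad H_i(x)\,\nabla G_i(x^*)^Td=0.$$

**Theorem 3.1** *Let $x^k\to x^*$ satisfy (3.1), and let the quasi-normality qualification hold at $x^*$. Then:*

*(i) $\{i:D_i^Tx^k=0\}=\mathcal I_0$ for all large $k$;*

*(ii) $x^*$ is C-stationary;*

*(iii) $x^*$ is B-stationary if cross-complementarity holds at $x^*$.*

*Conversely, suppose that $G,H$ are affine and that cross-complementarity fails at $x^*\in\mathcal F$. Then there is a linear $f$ for which $x^*$ is the limit of such a sequence but is not B-stationary.*

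**Proof.** *Step 1: a multiplier estimate.* Let $\sigma>0$ and let $x\in\mathcal F_\sigma$ be near $x^*$. Call $(\alpha,\beta,\gamma)\ge0$ a *KKT triple* at $x$ if

$$\alpha^TG(x)=\beta^TH(x)=\gamma\,(G(x)^TH(x)-\sigma)=0.$$

For such a triple, put

$$\mu:=\alpha-\gamma H(x),\qquad\nu:=\beta-\gamma G(x),\qquad v:=-\nabla G(x)\mu-\nabla H(x)\nu.$$

Then $v\in\mathcal N_{\mathcal F_\sigma}(x)$ and, for all $i$,

$$\mu_iG_i(x)=\nu_iH_i(x)=-\gamma G_i(x)H_i(x)\le0,\qquad\mu_i\nu_i=\alpha_i\beta_i+\gamma^2G_i(x)H_i(x)\ge0.\tag{3.2}$$

Let $\lambda_iD_i^Tx\ge0$ for $i\in\mathcal I_0$. Lemma 2.1(ii) applies to $\theta=(\lambda,\mu_{\mathcal I_G},\nu_{\mathcal I_H})$ and yields $\theta'=(\lambda',\mu',\nu')$. For $i\in\mathcal I_{+0}$, (3.2) gives $\mu_i=\nu_i'H_i(x)/G_i(x)$, and the symmetric formula holds on $\mathcal I_{0+}$. Hence, for a constant $C$ and all $x$ close enough to $x^*$,

$$\|D_{\mathcal I_0}^T\lambda+v-\nabla\phi(x)\theta'\|\le C\|x-x^*\|\,\|\theta'\|,\qquad\|\theta'\|\le2\kappa\|D_{\mathcal I_0}^T\lambda+v\|.\tag{3.3}$$

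*Step 2: every normal at such an $x$ comes from a KKT triple.* Apply Lemma 1.1 to $\mathcal F_\sigma$. It suffices to show that the resulting multipliers are bounded. If they are not, a normalized limit is a nonzero KKT triple with $v=0$. Taking $\lambda=0$ in (3.3) gives $\theta'=0$. Thus $\theta_j\phi_j(x)=0$ for all $j$, and (3.2) yields $\gamma\sigma=\gamma G(x)^TH(x)=0$.

So $\gamma=0$, and $\theta=(0,\alpha_{\mathcal I_G},\beta_{\mathcal I_H})$ is nonzero. Along a subsequence, $\theta$ agrees with the points $y^l$ of Lemma 1.1, while $\nabla\phi(y^l)\theta\to0$. This contradicts Lemma 2.1(i).

*Step 3: proof of (i) and (ii).* For large $k$, represent the normal $v^k$ in (3.1) by a KKT triple $(\alpha^k,\beta^k,\gamma^k)$. We have

$$D_{\mathcal I_0}^T\lambda^k_{\mathcal I_0}+v^k\to-\nabla\tilde f(x^*).$$

By (3.3), the vectors $\theta'^k\in\Sigma_C$ are bounded, and every accumulation point $\theta^*=(\lambda^*,\mu^*,\nu^*)$ satisfies $\nabla\tilde f(x^*)+\nabla\phi(x^*)\theta^*=0$. This proves (ii).

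If $i\in\mathcal I_0$ and $D_i^Tx^k\ne0$, then $|\lambda_i'^k|=p(|D_i^Tx^k|+\epsilon_i^k)^{p-1}$. The right side tends to infinity, so this happens for only finitely many $k$. The other inclusion in (i) follows from continuity.

*Step 4: proof of (iii).* Suppose first that $\{\gamma^k\}$ has a bounded subsequence, and pass to it. In $\theta^k$, replace $(\mu_i^k,\nu_i^k)$ by $(\alpha_i^k,\beta_i^k)$ for $i\in\mathcal I_{00}$. The new multipliers lie in $\Sigma_S$ and satisfy the hypothesis of Lemma 2.1(ii). They differ from the old ones by $o(1)$, so $\nabla\phi(x^k)\theta^k\to-\nabla\tilde f(x^*)$ still holds. The lemma shows that $x^*$ is S-stationary, and hence B-stationary.

Now let $\gamma^k\to\infty$. If $i\in\mathcal I_{0+}$ and $G_i(x^k)>0$, then $\mu_i'^k=-\gamma^kH_i(x^k)$, which is incompatible with boundedness for large $k$. The same argument applies to $\mathcal I_{+0}$. Together with (i), this gives $x^k\in Q$ for large $k$.

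Take $d\in\mathcal L$ and $i\in\mathcal I_{00}$. If $\nabla H_i(x^*)^Td>0$, cross-complementarity gives $G_i(x^k)=0$. Then $\nu_i^k=\beta_i^k\ge0$, and so $\nu_i^*\ge0$. Likewise, $\nabla G_i(x^*)^Td>0$ implies $\mu_i^*\ge0$. Therefore

$$\nabla\tilde f(x^*)^Td=\sum_{i\in\mathcal I_{00}}\big(\mu_i^*\nabla G_i(x^*)^Td+\nu_i^*\nabla H_i(x^*)^Td\big)\ge0.$$

*Step 5: the converse.* For affine data, $Q-x^*$ is a convex cone containing $\mathcal L$. By symmetry, assume that $G_i(\bar x)>0$ and $\nabla H_i^Td>0$ for some $\bar x\in Q$, $d\in\mathcal L$ and $i\in\mathcal I_{00}$. Put $w:=\bar x-x^*+d$. For small $t_k\downarrow0$, let $x^k:=x^*+t_kw$ and $\sigma_k:=G(x^k)^TH(x^k)>0$.

Take $\gamma=1/t_k$, $\alpha_j=\gamma H_j(x^k)$ on $\mathcal I_{0+}$, $\beta_j=\gamma G_j(x^k)$ on $\mathcal I_{+0}$, and all other components zero. This KKT triple gives the normal

$$v=\sum_{j\in\mathcal I_{00}}\big[(\nabla H_j^Tw)\nabla G_j+(\nabla G_j^Tw)\nabla H_j\big],$$

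which does not depend on $k$. Choose a linear $f$ with $\nabla\tilde f(x^*)=-v$. Then (3.1) holds with $\lambda^k_{\mathcal I_0}=0$ and $\zeta^k\to0$, whereas $\nabla\tilde f(x^*)^Td<0$. ∎

Without quasi-normality the method can fail completely, even if the subproblems are solved to local optimality.

**Example 3.1** Let $p\in(0,1)$, let $N>1/p$ be an integer, and take

$$f(x)=\tfrac12(x_1-1)^2,\qquad Dx=x_3,\qquad G(x)=x_3-x_1x_2^N,\qquad H(x)\equiv1.$$

The constraint error bound holds at every feasible point, since $\nabla G\ne0$. So does the tangency qualification. Indeed, the MPCC-LI qualification holds if $x_2^*\ne0$, and $G(x^*+td)=O(t^N)$ if $x_2^*=0$ and $d_3=0$.

Define $a_k>0$ by $p(\epsilon^k)^{p-1}a_k^N=2$, and let $x^k:=(0,a_k,0)$. Points $x\in\mathcal F_{\sigma_k}$ near $x^k$ satisfy $|x_3|\ge x_2^N\max\{x_1,0\}$. By concavity,

$$F_{\epsilon^k}(x)-F_{\epsilon^k}(x^k)\ge-x_1+p(|x_3|+\epsilon^k)^{p-1}x_2^N\max\{x_1,0\}\ge0.$$

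So $x^k$ is a local minimizer of $(P_{\epsilon^k,\sigma_k})$, and $x^k\to0$. The origin is not W-stationary, because $\nabla f(0)=(-1,0,0)^T$ and $\nabla G(0)=D^T=(0,0,1)^T$.

Moreover, every point $(0,a,0)$ with $a>0$ is S-stationary for (1.1), with $\lambda=\mu=a^{-N}$. Hence no condition that preserves stationarity under limits, such as the asymptotic regularity of [7], holds at the origin. The Abadie qualification also fails there: the tangent cone of the restricted system consists of two lines, while $\mathcal L$ is a plane.

## 4 Convergence of an approximation method

In Example 3.1, a fixed smoothing parameter would eventually reveal a descent direction at $x^k$. The following method therefore retains all earlier parameters. Throughout this section, $F$ is bounded below on $\mathbb R^n$, and $F_\epsilon$ is used with all $\epsilon_i$ equal to a scalar $\epsilon$.

For $\epsilon,\tau\in(0,1]$ and $K$ equal to $\mathcal C^m$ or a branch, put

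$$\pi:=\epsilon^{p-2},\qquad\rho:=\tau^2\epsilon^{-p},\qquad\Theta_{\epsilon,K}(u):=F_\epsilon(u)+\frac\pi2\operatorname{dist}(\Phi(u),K)^2.$$

A point $u$ is *admissible for $(x,\epsilon,\tau,K)$* if

$$\Theta_{\epsilon,K}(u)+\frac\rho2\|u-x\|^2\le\Theta_{\epsilon,K}(x),\tag{4.1}$$

$$\|\nabla f(u)+D^T\lambda+\nabla\Phi(u)\eta+\rho(u-x)\|\le\tau.\tag{4.2}$$

Here $\eta=\pi(\Phi(u)-z)$ for some $z\in\Pi_K(\Phi(u))$, and $\lambda$ is some vector with $\lambda_i=p(|D_i^Tu|+\epsilon)^{p-1}\operatorname{sign}(D_i^Tu)$ whenever $|D_i^Tu|>\epsilon$. Appendix A finds an admissible point by solving finitely many convex quadratic programs.

Trial points are restored by the map $T_{I,K}(u):=u+s$, where $s$ is a least-norm solution of

$$\operatorname{dist}(\Phi(u)+\nabla\Phi(u)^Ts,K)+\|D_I(u+s)\|\le\tfrac12R_{I,K}(u).\tag{4.3}$$

We take $s=0$ if there is no solution. Evaluating $T_{I,K}$ requires one convex program for each branch in $K$. We write $T_{I,K}^k$ for the $k$-fold composition and $\Theta_k:=\Theta_{1/k,\mathcal C^m}$. The nearly active branches are indexed by

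$$\mathcal J(x,\epsilon):=\big\{J:\{i:H_i(x)>\epsilon\}\subseteq J\subseteq\{i:G_i(x)\le\epsilon\}\big\}.$$

**Algorithm 4.1** For $k=1,2,\dots$, choose a starting point $x^{k,0}$ and set $x:=x^{k,0}$.

(i) Form a list of candidates. The first is an admissible point for $(x,1/k,k^{-p/2},\mathcal C^m)$. Next, for all $\epsilon,\tau\in\{1,\frac12,\dots,\frac1k\}$ and $J\in\mathcal J(x,\epsilon)$, compute an admissible point $u$ for $(x,\epsilon,\tau,K_J)$. Add $T^k_{I,\mathcal C^m}(u)$ to the list, both for $I=\emptyset$ and for $I=\{i:|D_i^Tx|\le\epsilon\}$.

(ii) If a candidate $y$ satisfies $\Theta_k(y)\le\Theta_k(x)-k^{-p}$, set $x:=y$ and return to (i). Otherwise set $x^k:=x$.

Iteration $k$ ends after at most $1+k^p(\Theta_k(x^{k,0})-\inf F)$ passes. If $\sup_k\Theta_k(x^{k,0})<\infty$, then $k^{2-p}\operatorname{dist}(\Phi(x^k),\mathcal C^m)^2$ is bounded, so every accumulation point is feasible. As in [5], this is guaranteed by taking $x^{k,0}$ to be the better of $x^{k-1}$ and a fixed feasible point.

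**Lemma 4.1** *Let $\mathrm{EB}(I,K)$ hold at $x^*$ with constant $\kappa$. For all $u$ near $x^*$ and all $k$,*

$$R_{I,K}(T_{I,K}^k(u))\le(3/4)^kR_{I,K}(u),\qquad\|T_{I,K}^k(u)-u\|\le4\kappa R_{I,K}(u).$$

**Proof.** Write $R=R_{I,K}$. Choose a ball of radius $2\delta$ about $x^*$ on which the error bound holds and

$$\|\Phi(y)-\Phi(u)-\nabla\Phi(u)^T(y-u)\|\le\|y-u\|/(4\kappa).$$

Let $\|u-x^*\|<\delta$, and let $y$ be a nearest zero of $R$. Then $y$ lies in the ball and $y-u$ solves (4.3). Hence $\|s\|\le\min\{\kappa R(u),\delta\}$ and $R(u+s)\le\frac34R(u)$. If $\|u-x^*\|+4\kappa R(u)<\delta$, this argument applies inductively to all iterates. ∎

**Theorem 4.1** *Let $p\in(0,1)$, let $F$ be bounded below, and let $x^*$ be a feasible accumulation point of the sequence $\{x^k\}$ generated by Algorithm 4.1. Suppose that one of the following holds at $x^*$:*

*(a) the joint error bound;*

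*(b) the constraint error bound and the tangency qualification of order $1/p$, with $G,H$ of class $C^{\lceil1/p\rceil}$ near $x^*$.*

*Then $x^*$ is B-stationary, and in particular M-stationary.*

**Proof.** Pass to a subsequence with $x^k\to x^*$. Fix $J\in\mathcal J^*$ and $d$ in the relative interior of $\mathcal L_J$. It suffices to prove that $\nabla\tilde f(x^*)^Td\ge0$. We let first $k\to\infty$, then $\epsilon\to0$, and finally $\tau\to0$. Both $\epsilon$ and $\tau$ range over reciprocals of positive integers.

Set $I:=\mathcal I_0$ in case (a) and $I:=\emptyset$ in case (b), and let $\kappa$ be the constant in $\mathrm{EB}(I,\mathcal C^m)$. Put

$$\tilde f_\epsilon(x):=f(x)+\sum_{i\notin\mathcal I_0}(|D_i^Tx|+\epsilon)^p.$$

There is $\ell>0$ such that, on a fixed ball about $x^*$ and for all $\epsilon\le1$, the functions $\tilde f$, $\tilde f_\epsilon$, $\tilde f_\epsilon-\tilde f$ and $F_\epsilon$ have Lipschitz constants $\ell$, $\ell$, $\ell\epsilon$ and $\ell\epsilon^{p-1}$, respectively. Let $\ell_1:=4\kappa\ell$. Note also that $F\le F_\epsilon\le F+r\epsilon^p$.

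*Step 1: limits of trial points.* Fix $\tau$. Take $\epsilon$ smaller than every nonzero number among $|D_i^Tx^*|$, $G_i(x^*)$ and $H_i(x^*)$. For large $k$, we have $\mathcal J(x^k,\epsilon)=\mathcal J^*$ and $\{i:|D_i^Tx^k|\le\epsilon\}=\mathcal I_0$. So the last pass of iteration $k$ computes an admissible point $u^k$ for $(x^k,\epsilon,\tau,K_J)$ and rejects $y^k:=T^k_{I,\mathcal C^m}(u^k)$.

Since $\Theta_{\epsilon,K_J}(x^k)\to F_\epsilon(x^*)$ and $F$ is bounded below, (4.1) shows that $\{u^k\}$ is bounded. Pass to a further subsequence, depending on $\epsilon$, with $u^k\to u_\epsilon$. Put

$$t:=\|u_\epsilon-x^*\|,\qquad b:=\operatorname{dist}(\Phi(u_\epsilon),K_J),\qquad\eta_\epsilon:=\pi\big(\Phi(u_\epsilon)-\Pi_{K_J}(\Phi(u_\epsilon))\big).$$

Then $\|\eta_\epsilon\|=\pi b$, and (4.1) gives

$$F_\epsilon(u_\epsilon)+\frac\pi2b^2+\frac\rho2t^2\le F_\epsilon(x^*).\tag{4.4}$$

As $\epsilon\to0$ we have $\rho\to\infty$, so $u_\epsilon\to x^*$. For small $\epsilon$, it follows that $|D_i^Tu_\epsilon|>\epsilon$ for all $i\notin\mathcal I_0$. Taking limits in (4.2) now yields

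$$\big(\nabla\tilde f_\epsilon(u_\epsilon)+\nabla\Phi(u_\epsilon)\eta_\epsilon\big)^Tw\ge-(\tau+\rho t)\|w\|\quad\text{whenever }D_{\mathcal I_0}w=0.\tag{4.5}$$

The components of $\eta_\epsilon$ that belong to inequalities in (2.1) are nonpositive. For small $\epsilon$, those that belong to functions positive at $x^*$ are zero.

*Step 2: consequence of rejection.* For small $\epsilon$ and large $k$, Lemma 4.1 applies to $u^k$. We may therefore assume that $y^k\to y_\epsilon$. Since $k^{2-p}(3/4)^{2k}\to0$, the lemma also gives $\Theta_k(y^k)\to F(y_\epsilon)$. Rejection implies $\Theta_k(y^k)>F(x^k)-k^{-p}$. Thus

$$F(y_\epsilon)\ge F(x^*),\qquad D_Iy_\epsilon=0,\qquad\|y_\epsilon-u_\epsilon\|\le4\kappa\,(b+\|D_Iu_\epsilon\|).\tag{4.6}$$

In particular, $y_\epsilon\to x^*$ as $\epsilon\to0$.

*Step 3: case (a).* Here $F(y_\epsilon)=\tilde f(y_\epsilon)$, so (4.6) gives

$$\tilde f(x^*)\le\tilde f(u_\epsilon)+\ell_1(b+\|D_{\mathcal I_0}u_\epsilon\|).$$

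By concavity, for small $\epsilon$,

$$\sum_{i\in\mathcal I_0}\big[(|D_i^Tu_\epsilon|+\epsilon)^p-\epsilon^p\big]\ge\sum_{i\in\mathcal I_0}p(|D_i^Tu_\epsilon|+\epsilon)^{p-1}|D_i^Tu_\epsilon|\ge\ell_1\|D_{\mathcal I_0}u_\epsilon\|.$$

Consequently, $F_\epsilon(u_\epsilon)-F_\epsilon(x^*)\ge-\ell_1b-\ell\epsilon t$. Insert this into (4.4), multiply by $2\pi$ and complete the squares:

$$(\pi b-\ell_1)^2+\frac\pi\rho(\rho t-\ell\epsilon)^2\le\ell_1^2+\frac\pi\rho\ell^2\epsilon^2.$$

As $\epsilon\to0$, we have $\pi/\rho=\epsilon^{2p-2}/\tau^2\to\infty$ and $\pi\epsilon^2/\rho\to0$. Hence $\eta_\epsilon$ is bounded and $\rho t\to0$.

The signs of $\eta_\epsilon$ give $\eta_\epsilon^T\nabla\Phi(x^*)^Td\le0$. Taking $w=d$ in (4.5) and letting $\epsilon\to0$, we obtain $\nabla\tilde f(x^*)^Td\ge-\tau\|d\|$. Now let $\tau\to0$.

*Step 4: case (b).* From (4.6),

$$F_\epsilon(x^*)-r\epsilon^p\le F(x^*)\le F_\epsilon(y_\epsilon)\le F_\epsilon(u_\epsilon)+\ell_1\epsilon^{p-1}b.$$

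Combining this with (4.4) and dividing by $\epsilon^p/2$ gives

$$(b/\epsilon-\ell_1)^2+(\tau t/\epsilon^p)^2\le\ell_1^2+2r.$$

With $A:=\ell_1+(\ell_1^2+2r)^{1/2}$, which depends on neither $\epsilon$ nor $\tau$, we get

$$b\le A\epsilon,\qquad\|\eta_\epsilon\|\le A\epsilon^{p-1},\qquad t\le A\epsilon^p/\tau,\qquad\rho t\le A\tau.\tag{4.7}$$

Inequality (4.4) also gives $\sum_{i\in\mathcal I_0}|D_i^Tu_\epsilon|^p\le r\epsilon^p+\ell t$. So $D_{\mathcal I_0}u_\epsilon=O(\epsilon)$ for fixed $\tau$. Thus Lemma 2.2 applies and provides directions $d_\epsilon\to d$.

Consider $\eta_\epsilon^T\nabla\Phi(u_\epsilon)^Td_\epsilon$. The functions in $c_J$ contribute $O(\epsilon^{p-1})\,o(\epsilon^{1-p})=o(1)$. Each remaining inequality in (2.1) has a nonpositive multiplier and, for small $\epsilon$, a positive derivative along $d_\epsilon$. All other multipliers vanish. Therefore

$$\limsup_{\epsilon\to0}\ \eta_\epsilon^T\nabla\Phi(u_\epsilon)^Td_\epsilon\le0.$$

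Taking $w=d_\epsilon$ in (4.5) and using (4.7), we obtain $\nabla\tilde f(x^*)^Td\ge-(1+A)\tau\|d\|$. Letting $\tau\to0$ completes the proof. ∎

In Example 3.1, condition (b) holds at every feasible point, so Algorithm 4.1 cannot accumulate at the origin.

The proof of Lemma 2.2 uses (2.2) only with the exponent $\lfloor1/p\rfloor$. For $p>1/2$ this is no restriction. For $p\le1/2$, no smaller exponent suffices, whatever method is used.

**Example 4.1** Let $p\le1/2$ and $N:=\lfloor1/p\rfloor$, and take

$$f(x)=p\arctan x_1,\qquad Dx=x_2,\qquad G(x)=x_2-x_1^N,\qquad H(x)\equiv1.$$

The constraint error bound holds at every feasible point. The MPCC-LI qualification holds away from the origin, and at the origin (2.2) holds with every exponent smaller than $N$.

However, the problem has no W-stationary point. The origin is not W-stationary, since $\nabla f(0)=(p,0)^T$. At any other feasible point, W-stationarity would require $|x_1|^{1-Np}=N(1+x_1^2)$, which is impossible because $0\le1-Np<1$. Feasible accumulation points do exist when $\Theta_k(x^{k,0})$ is bounded, because $x_2^k$ is then bounded and $G(x^k)\to0$.

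Enumeration can be avoided under the qualifications used in [9]. The *reduced version* of Algorithm 4.1 uses only the smallest and largest members of $\mathcal J(x,\epsilon)$, and replaces $T_{I,\mathcal C^m}$ by $T_{I,K_J}$. A pass then needs at most $2k^2+1$ admissible points, and each restoration step is a single convex program.

Following [16], the restricted system is *cone continuous* at $x^*$ if every limit of vectors $\nabla\phi(y^k)\theta^k$ with $y^k\to x^*$ and $\theta^k\in\Sigma_M$ lies in $\nabla\phi(x^*)\Sigma_M$. By [16], this is implied by MPCC-RCPLD for that system, which is the MPCC-RCPLD qualification of [9].

**Theorem 4.2** *Let $F$ be bounded below, and let $x^*$ be a feasible accumulation point of Algorithm 4.1 or of its reduced version.*

*(i) If the restricted system is cone continuous at $x^*$, then $x^*$ is M-stationary.*

*(ii) If the MPCC-LI qualification holds at $x^*$, then $x^*$ is S-stationary.*

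**Proof.** (i) Let $x^k\to x^*$ along a subsequence, and let $u^k$ be the first candidate in the last pass of iteration $k$. For this candidate, $\rho=1$. Its rejection and (4.1) give $\|u^k-x^k\|^2\le2k^{-p}$, so $u^k\to x^*$.

Write $-\eta=(\mu^k,\nu^k)$ in (4.2), and consider the projection of the $i$th pair of $\Phi(u^k)$. If its first entry is positive, then $\mu_i^k=0$. If its second entry is positive, then $\nu_i^k=0$. If it is $(0,0)$, then $\mu_i^k,\nu_i^k\ge0$. For large $k$, the first case occurs on $\mathcal I_{+0}$ and the second on $\mathcal I_{0+}$. Thus (4.2) gives $\theta^k\in\Sigma_M$ with $\nabla\phi(u^k)\theta^k\to-\nabla\tilde f(x^*)$, and cone continuity applies.

(ii) By Proposition 2.1, $\mathrm{EB}(\mathcal I_0,\mathcal C^m)$ and $\mathrm{EB}(\mathcal I_0,K_J)$ hold for all $J\in\mathcal J^*$. Steps 1–3 of the proof of Theorem 4.1 concern one branch at a time. They remain valid with $T_{\mathcal I_0,K_J}$ and its error bound, because $K_J\subseteq\mathcal C^m$. So in both versions, $\nabla\tilde f(x^*)^Td\ge0$ on $\mathcal L_J$ for $J=\mathcal I_{0+}$ and for $J=\mathcal I_G$.

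By Farkas' lemma, the first branch gives a W-stationarity multiplier with $\mu_{\mathcal I_{00}}\ge0$, and the second gives one with $\nu_{\mathcal I_{00}}\ge0$. By linear independence, these two multipliers coincide. ∎

## 5 Applications

### 5.1 Sparse LCP solution

**Corollary 5.1** *Let $x^k\to x^*$ satisfy (3.1).*

*(i) For problem (1.2), with arbitrary $M$, $q$ and $p\in(0,1)$, the point $x^*$ is S-stationary, and $x^k$ has the same support as $x^*$ for all large $k$.*

*(ii) If $G,H$ are affine and $G^TH$ is convex, as for a monotone LCP, then $x^*$ is B-stationary for arbitrary $f$ and $D$.*

**Proof.** Quasi-normality holds by Proposition 2.1.

(i) For $i\in\mathcal I_{00}$, we have $x_i=0$ on $Q$ and $d_i=0$ on $\mathcal L$. So cross-complementarity holds, and Theorem 3.1 gives support identification and B-stationarity. Farkas' lemma on the branch $J=\mathcal I_G$ gives a multiplier with $\nu_{\mathcal I_{00}}\ge0$. Since $\mathcal I_0=\mathcal I_G$ and $D_i=\nabla G_i$, we may replace $(\lambda,\mu)$ by $(\lambda-\mu,0)$. The resulting multiplier lies in $\Sigma_S$.

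(ii) The quadratic form $w\mapsto\sum_i(\nabla G_i^Tw)(\nabla H_i^Tw)$ is positive semidefinite and vanishes at each $d\in\mathcal L$. Hence its gradient vanishes at $d$. Pairing that gradient with $x-x^*$, where $x\in Q$, gives

$$\sum_{i\in\mathcal I_{00}}\big(G_i(x)\nabla H_i^Td+H_i(x)\nabla G_i^Td\big)=0.$$

All terms are nonnegative, so cross-complementarity holds. ∎

The substitution in (i) also shows that every W-stationary point of (1.2) is M-stationary. The corollary says strictly more. For example, let

$$Mx+q=(x_1+x_2-3,\ x_1+x_2-3,\ x_1-2)^T.$$

The point $(2,1,0)$ is M-stationary, because the active gradients span $\mathbb R^3$. Yet $(1,-1,0)$ is a feasible descent direction.

### 5.2 Second-best road pricing problem

The model in [9, Section 5.2] has tolls $u$, link flows $v$, path flows $h$ and travel costs $\mu$. It minimizes $t(v)^Tv$ plus a positive multiple of $\|u\|_p^p$, subject to

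$$\Lambda h=\bar d,\qquad\Delta h=v,\qquad0\le\Delta^T(t(v)+u)-\Lambda^T\mu\ \perp\ h\ge0.$$

Here $\Lambda,\Delta$ are incidence matrices and $t_a(v_a)=t_a^0+e_av_a^4$ with $t_a^0,e_a>0$. Each equality fits (1.1) as a pair with $H_i\equiv1$. Since $v\ge0$ on the feasible set, we can modify the objective term $t_a(v_a)v_a$ for $v_a<-1$ so that $F$ is bounded below. This does not affect stationarity.

The diffeomorphism that replaces $u$ by $u+t(v)$ makes all constraints affine. Hence the constraint error bound holds at every feasible point. By Theorem 4.1, a feasible accumulation point of Algorithm 4.1 is B-stationary whenever the tangency qualification holds there. For $p>1/2$ this requires nothing of the network.

The qualification is also useful for smaller $p$, including the value $p=1/2$ used in [9]. Consider three parallel links with unit demand, $t_2=t_3$ and $t_1(1)<t_2(0)$, and identify $h$ with $v$. Take

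$$v^*=(1,0,0),\qquad\mu^*=t_2(0),\qquad u^*=(t_2(0)-t_1(1),0,0).$$

The restricted system forces $v_2=v_3$, whereas $\mathcal L$ contains a direction that increases $v_2$ and leaves $v_3$ fixed. So the Abadie qualification fails, and with it the joint error bound.

On the other hand, given $d\in\mathcal L_J$, move $v$ and $\mu$ a step $s$ along $d$, keep $u_2=u_3=0$, and set $u_1=\mu-t_1(v_1)$. This arc is tangent to $d$, and $c_J=O(s^4)$ along it. Thus condition (b) of Theorem 4.1 holds at this point for every $p>1/4$.

## References

[1] R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, *Two new weak constraint qualifications and applications*, SIAM J. Optim., 22 (2012), 1109–1135.

[2] M. Benko and H. Gfrerer, *On estimating the regular normal cone to constraint systems and stationarity conditions*, Optimization, 66 (2017), 61–92.

[3] D.P. Bertsekas and A.E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl., 114 (2002), 287–343.

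[4] E.G. Birgin and J.M. Martínez, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[5] X. Chen, L. Guo, Z. Lu and J.J. Ye, *An augmented Lagrangian method for non-Lipschitz nonconvex programming*, SIAM J. Numer. Anal., 55 (2017), 168–193.

[6] X. Chen, F. Xu and Y. Ye, *Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization*, SIAM J. Sci. Comput., 32 (2010), 2832–2852.

[7] A. De Marchi, X. Jia, C. Kanzow and P. Mehlitz, *Constrained composite optimization and augmented Lagrangian methods*, Math. Program., 201 (2023), 863–896.

[8] M.L. Flegel and C. Kanzow, *A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints*, in Optimization with Multivalued Mappings, Springer, 2006, 111–122.

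[9] L. Guo and X. Chen, *Mathematical programs with complementarity constraints and a non-Lipschitz objective: optimality and approximation*, Math. Program., 185 (2021), 455–485.

[10] L. Guo and G. Li, *Approximation methods for a class of non-Lipschitz mathematical programs with equilibrium constraints*, J. Optim. Theory Appl., 202 (2024).

[11] L. Guo and J.J. Ye, *Necessary optimality conditions and exact penalization for non-Lipschitz nonlinear programs*, Math. Program., 168 (2018), 571–598.

[12] T. Hoheisel, C. Kanzow and A. Schwartz, *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*, Math. Program., 137 (2013), 257–288.

[13] C. Kanzow and A. Schwartz, *Mathematical programs with equilibrium constraints: enhanced Fritz John conditions, new constraint qualifications and improved exact penalty results*, SIAM J. Optim., 20 (2010), 2730–2753.

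[14] J.M. Martínez and E.A. Pilotta, *Inexact-restoration algorithm for constrained optimization*, J. Optim. Theory Appl., 104 (2000), 135–163.

[15] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, preprint, 2025.

[16] A. Ramos, *Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences*, Optim. Methods Softw., 36 (2021), 45–81.

[17] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, 1998.

[18] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), 918–936.

[19] X.Q. Yang and Z.Q. Meng, *Lagrange multipliers and calmness conditions of order p*, Math. Oper. Res., 32 (2007), 95–101.

## A A reweighted $\ell_1$ method for computing admissible points

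The following procedure is a linearized form of the reweighting scheme in [9, Appendix A]. Fix $(x,\epsilon,\tau,K)$ and put

$$\Psi(u):=\Theta_{\epsilon,K}(u)+\frac\rho2\|u-x\|^2,\qquad\delta:=\min\Big\{\tau,\frac{\epsilon}{1+\|D\|}\Big\}.$$

**Algorithm A.1** Start from $u:=x$.

(i) Choose $z\in\Pi_K(\Phi(u))$. Set $w_i:=p(|D_i^Tu|+\epsilon)^{p-1}$ and

$$g:=\nabla f(u)+\pi\nabla\Phi(u)(\Phi(u)-z)+\rho(u-x).$$

Let $s$ minimize $g^Ts+\sum_iw_i|D_i^T(u+s)|+\frac12\|s\|^2$.

(ii) If $\|s\|\le\delta$, return $u$. Otherwise, take the first $t\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(u+ts)\le\Psi(u)-\frac t2\|s\|^2$, set $u:=u+ts$, and go to (i).

**Theorem A.1** *If $F$ is bounded below, Algorithm A.1 returns an admissible point after finitely many steps.*

**Proof.** The level set $\{u:\Psi(u)\le\Psi(x)\}$ is compact, so $z$, $g$ and $s$ are bounded on it. Strong convexity of the subproblem gives

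$$g^Ts+\sum_iw_i\big(|D_i^T(u+s)|-|D_i^Tu|\big)\le-\|s\|^2.$$

Use the concavity of $a\mapsto(a+\epsilon)^p$, the convexity of the absolute value, and the bound $\operatorname{dist}(\Phi(\cdot),K)\le\|\Phi(\cdot)-z\|$. These yield

$$\Psi(u+ts)\le\Psi(u)-t\|s\|^2+o(t)$$

as $t\downarrow0$, uniformly on the level set. While $\|s\|>\delta$, the accepted step sizes are therefore bounded away from zero, and $\Psi$ decreases by a fixed amount at each step. So the algorithm stops, and (4.1) holds.

At termination, $g+D^T\lambda=-s$ with $\lambda_i\in w_i\operatorname{sign}(D_i^T(u+s))$. Since $|D_i^Ts|\le\epsilon$, this sign equals that of $D_i^Tu$ whenever $|D_i^Tu|>\epsilon$. As $\|s\|\le\tau$, condition (4.2) holds. ∎
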